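\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PL}{P\L{}}
\newcommand{\PLI}[1]{\textit{#1}\textup{-P\L{}I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{The least-squares normal form holds exactly when\\
P\L{} holds on compact sets and along each orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $f$ be a smooth function on a complete contractible Riemannian manifold, with minimizer set $S$, and let $\pi$ be the end-point map of its gradient flow. Extending a theorem of Boumal, Criscitiello and Rebjock, Sontag proved that a Polyak--\L{}ojasiewicz (\PL) inequality on every sublevel set yields a diffeomorphism $(\pi,\phi)$ onto $S\times\R^k$ with $f=f^*+\|\phi\|^2$. We replace this hypothesis by a necessary and sufficient one: the inequality is needed only on compact sets and on the part of each gradient orbit below any given level, with unrelated constants. For real analytic data the condition on orbits suffices by itself, and the diffeomorphism can be taken analytic. We also show that an integral test decides which bounds $\|\nabla f\|\ge\alpha(f-f^*)$ force the normal form for Morse--Bott functions, and that the test is sharp already on the Euclidean plane. Together with an application to overparametrized LQR, this answers three of Sontag's four questions.
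\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why go below the semiglobal inequality?}

Boumal, Criscitiello and Rebjock \cite{BCR} discovered that a smooth function satisfying $\|\nabla f\|^2\ge c(f-f^*)$ on a complete contractible manifold becomes a squared norm after a global change of variables. Sontag \cite{S26} showed that $c$ may be allowed to depend on the sublevel set. This semiglobal hypothesis covers continuous-time LQR and logistic regression.

It still asks one constant to serve on a whole sublevel set. When the minimizer set is unbounded, that is a strong requirement. It fails for the functions
\begin{equation}\label{eq:two}
 f_1(x,y)=(y^3+ye^x)^2,\qquad f_2(x,y)=\frac{y^2}{1+x^2}
\end{equation}
on $\R^2$. It also fails for a factored loss $\cL(K_2K_1)$ on any region that comes arbitrarily close to a saddle. We shall see that $f_1$ and $f_2$ have the normal form, and that the factored LQR loss has it on an open set of full measure once the hidden layer is wide enough.

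So one would like to know the exact hypothesis. Four questions are listed in \cite[\S8]{S26}, and three of them bear on this. Question~1 asks whether, for an unbounded function attaining its infimum, it is enough to bound the gradient below on each level separately. Question~2 asks whether the \L{}ojasiewicz exponent $\frac12$ can be traded for a Morse--Bott hypothesis. Question~4 asks for an application with a minimizer set of positive dimension.

\subsection{Setting and definitions}

Throughout, $\M$ is a connected Riemannian manifold without boundary. It is complete only when we say so. The function $f\colon\M\to\R$ is $C^\infty$ and bounded below, and
\[
 f^*=\inf f,\qquad h=f-f^*,\qquad S=\{h=0\}.
\]
The set $S$ may a priori be empty. We write $H_q=\nabla^2f(q)$ for $q\in S$, and $\Phi^t$ for the flow of $X=-\nabla f$. The \emph{analytic case} is the one in which $\M$, its metric and $f$ are real analytic. Everything below is trivial for constant $f$, so the proofs assume $f$ nonconstant.

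An \emph{orbit} is the image $\Gamma$ of a solution of $\dot x=X(x)$ that is maximal in both time directions. A critical point counts as an orbit. Put $\Gamma_\rho=\Gamma\cap\{h\le\rho\}$.

\begin{defn}[The \PL{} conditions]
Say that \emph{\PL{} holds on} $A\subseteq\M$ if there is $c_A>0$ with $\|\nabla f\|^2\ge c_Ah$ on $A$. We consider the following conditions.
\begin{center}
\begin{tabular}{ll}
\PLI{sgl}: & \PL{} holds on $\{h\le\rho\}$ for every $\rho>0$;\\
\PLI{loc}: & \PL{} holds on $\{h\le\rho\}$ for some $\rho>0$;\\
\PLI{cpt}: & \PL{} holds on every compact set (equivalently, near every point);\\
\PLI{orb}: & \PL{} holds on $\Gamma_\rho$ for every orbit $\Gamma$ and every $\rho>0$.
\end{tabular}
\end{center}
\end{defn}

The first three appear in \cite{S25,S26}, where \PLI{cpt} is called the compact form of the semiglobal inequality. Clearly \PLI{sgl} implies the other three. We also use two dynamical conditions, ``no escape'' and the weaker ``forward boundedness'':
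\begin{gather}
 \text{every $\Gamma_\rho$ is relatively compact in $\M$;}\tag{NE}\label{NE}\\
 \text{every forward trajectory of $X$ is relatively compact in $\M$.}\tag{FB}\label{FB}
\end{gather}

\begin{defn}[Normal form]\label{def:NF}
The function $f$ \emph{has the normal form} if the following hold.
\begin{enumerate}
\item[(i)] $S$ is a connected, properly embedded submanifold, say of codimension $k$.
\item[(ii)] The limit $\pi(x)=\lim_{t\to\infty}\Phi^t(x)$ exists for all $x$ and defines a continuous map $\M\to S$.
\item[(iii)] Over each contractible open $U\subseteq S$ there is a diffeomorphism $(\pi,\phi)\colon\pi^{-1}(U)\to U\times\R^k$ with $f=f^*+\|\phi\|^2$.
\end{enumerate}
\end{defn}

If $\M$ is contractible, so is its retract $S$, and one may take $U=S$. The main theorem of \cite{S26}, Theorem~4.3 there, says that \PLI{sgl} on a complete manifold implies the normal form.

\subsection{Summary of the results}

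Our main result, Theorem~\ref{thm:main}, states that on a complete manifold
\[
 \text{$f$ has the normal form}\quad\Longleftrightarrow\quad\text{$f$ satisfies \PLI{cpt} and \PLI{orb}.}
\]
In the analytic case \PLI{cpt} may be deleted from the right side; in the smooth case it may not (Example~\ref{ex:cross}). On an incomplete manifold the displayed equivalence holds with \eqref{NE} in place of \PLI{orb}. There is no conflict with \cite[Remark~6.1]{S26}, which points out that being a squared norm is independent of the metric. Definition~\ref{def:NF} involves the metric through $\pi$.

The conclusion improves as well. The change of variables is given by a formula that involves no choices (Theorem~\ref{thm:canon}). Consequently it respects all isometric symmetries of $f$, and it is analytic in the analytic case.

To verify the hypothesis without knowing the orbits, one can use a bound
\begin{equation}\tag{GD}\label{GD}
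 \|\nabla f(x)\|\ \ge\ \omega\bigl(\dist(o,x)\bigr)\,\alpha\bigl(h(x)\bigr)\qquad(x\notin S),
\end{equation}
where $o\in\M$ is a base point, $\alpha\colon(0,\infty)\to[0,\infty)$ is Borel, and $\omega\colon[0,\infty)\to(0,\infty)$ is continuous. Under \PLI{cpt} and completeness, this gives the normal form provided
\begin{equation}\tag{I}\label{I}
 \int_0^\rho\frac{ds}{\alpha(s)}<\infty\quad\text{for all }\rho>0,
 \qquad\text{and}\qquad\int_0^\infty\omega(r)\,dr=\infty
\end{equation}
(Theorem~\ref{thm:test}). Theorem~\ref{thm:sharp} is the converse: within the natural class of weakenings of the global \PL{} inequality, \emph{every} pair $(\alpha,\omega)$ that violates \eqref{I} admits a counterexample on Euclidean $\R^2$.

As for the three questions, the answer to Question~1 is no, even for polynomials (Example~\ref{ex:Q1}). For Question~2, the Morse--Bott property together with any exponent below $1$ suffices, while exponent $1$ does not (Corollary~\ref{cor:exp}). Theorem~\ref{thm:over} supplies the application sought in Question~4.

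\subsection{Relation to earlier work}

The proofs in \cite{BCR,S26} straighten one fiber of $\pi$, using the Morse lemma and the Palais--Cerf theorem, and then transport that fiber over $S$. The first step is a cut-and-paste construction and does not give analytic maps. We treat all fibers at once, by linearizing a vector field $E$ with $dh(E)=2h$.

The linearization of such \emph{Euler-like} fields is due to Bursztyn, Lima and Meinrenken \cite{BLM}, and Meinrenken \cite[\S4.2]{Mei} uses it to prove the Morse--Bott lemma near $S$. What we add is a global, canonical choice of $E$ tangent to the fibers of $\pi$. It is built from a Gramian of the linearized flow, an integral familiar from converse theorems on contraction metrics \cite{AJP,Giesl}. Smoothness of limit maps such as $\pi$ goes back to Falconer \cite{Fal}; we reprove it because we need exponential convergence of all derivatives. For bundle structures on basins of compact invariant manifolds, see \cite{EKR}.

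The length estimate behind Theorem~\ref{thm:test} is the classical one of \L{}ojasiewicz \cite{Loj}. Integrability of the reciprocal minimal slope appears in the characterization of the Kurdyka--\L{}ojasiewicz inequality in \cite{BDLM}. Weights such as $\omega(r)=1/(1+r)$ are standard in Hadamard-type inversion theorems and in fibration theorems over regular values \cite{Rab,DG}.

\section{The local results that we import}

Besides basic facts about flows and vector bundles, we use the following three results. None of the global theorems of \cite{BCR,S26} is needed.

\begin{thm}[Rebjock and Boumal {\cite[\S2]{RB}}]\label{thm:RB}
Let $p\in S$. Then \PL{} holds near $p$ if and only if $f$ is \emph{Morse--Bott} at $p$, meaning that $S$ is a submanifold near $p$ and $T_pS=\ker H_p$. The submanifold is then smooth, and analytic in the analytic case.
\end{thm}

The analytic statement was first obtained by Feehan \cite{Fee}. Thus \PLI{cpt} says exactly that $f$ has no critical point outside $S$ and is Morse--Bott at each point of $S$.

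\begin{thm}[\L{}ojasiewicz \cite{Loj}]\label{thm:Loj}
In the analytic case, each $p\in S$ has a neighborhood on which $\|\nabla f\|\ge ch^\theta$ for some $c>0$ and $0<\theta<1$. A forward trajectory segment in this neighborhood that starts at $y$ has length at most $h(y)^{1-\theta}/(c(1-\theta))$.
\end{thm}

\begin{thm}[Center manifold; see \cite{Carr}]\label{thm:CM}
Take a chart centered at $p\in S$. There are a closed ball $B$ about $0$ and a $C^1$ map $\gamma\colon\ker H_p\to\im H_p$, with $\gamma(0)=0$ and $D\gamma(0)=0$, such that any trajectory segment of $X$ in $B$ that meets the graph of $\gamma$ lies in that graph.
\end{thm}

\section{Preliminaries under the compact form of the inequality}

In this section $f$ satisfies \PLI{cpt} and \eqref{FB}. In a chart, $|\cdot|$ denotes the coordinate norm.

\subsection{The end-point map}

\begin{lem}[Convergence with all derivatives]\label{lem:local}
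Each $p\in S$ is the center of a closed coordinate ball $B$ with the following properties. Trajectories starting in $B$ stay in a fixed compact subset of the chart and converge to points of $S$. The limit map $\pi$ is smooth on $B$, and for some $\lambda>0$,
\begin{equation}\label{eq:Cj}
 \|\Phi^t-\pi\|_{C^j(B)}\le C_je^{-\lambda t/4}\qquad(t\ge0,\ j\ge0).
\end{equation}
In the analytic case the maps $\Phi^t$ and $\pi$ extend holomorphically to a common complex neighborhood of $p$, where \eqref{eq:Cj} still holds. Their values lie in a compact set near which the metric coefficients are holomorphic.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:RB} there are coordinates $(u,z)$ centered at $p$ such that $S=\{z=0\}$ and the vectors $\partial/\partial z_i$ at $p$ are eigenvectors of $H_p$ with positive eigenvalues. Since $X$ vanishes on $S$,
\[
 X(u,z)=\bigl(P(u,z)z,\ A(u,z)z\bigr)
\]
for smooth matrices $P,A$, and $A(0,0)$ is diagonal with negative entries. On a small compact neighborhood $K$ of $p$ we therefore have $z\cdot Az\le-\lambda|z|^2$ and $|X|\le C|z|$. As long as a trajectory stays in $K$, it satisfies $|z(t)|\le e^{-\lambda t}|z(0)|$ and travels at most $C|z(0)|/\lambda$. Hence trajectories from a small ball $B$ never leave $K$, converge to points of $S$, and satisfy
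\begin{equation}\label{eq:C0}
 |X(\Phi^tx)|+|\Phi^tx-\pi(x)|\le C'e^{-\lambda t}\qquad(x\in B).
\end{equation}

The variational equation has coefficient matrix $DX(\Phi^tx)=-H_{\pi(x)}+O(e^{-\lambda t})$. The matrices $e^{-tH_q}$, for $t\ge0$ and $q\in S\cap K$, are uniformly bounded, because $H_q$ is self-adjoint and positive semidefinite for the metric at $q$. Variation of constants and Gronwall's inequality then bound the transition matrix from time $s$ to time $t$, uniformly for $0\le s\le t$ and $x\in B$. In particular $D\Phi^t$ is bounded.

An $x$-derivative of $\Phi^t$ of order $j\ge2$ solves the same linear equation with zero initial value and a forcing term. That term is a polynomial, with bounded coefficients, in the derivatives of orders $1,\dots,j-1$. By induction each $\|\Phi^t\|_{C^j(B)}$ grows at most polynomially in $t$, and so does each $\|X\circ\Phi^t\|_{C^j(B)}$. Apply the standard interpolation inequality
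\[
 \|Y\|_{C^j(B)}\le C_j\|Y\|_{C^0(B)}^{1/2}\|Y\|_{C^{2j}(B)}^{1/2}
\]
to $Y=X\circ\Phi^t=\partial_t\Phi^t$. With \eqref{eq:C0} it gives $\|\partial_t\Phi^t\|_{C^j(B)}=O(e^{-\lambda t/4})$. Integrating over $[t,\infty)$ proves smoothness of $\pi$ and \eqref{eq:Cj}.

In the analytic case take analytic coordinates, and extend $P$, $A$ and the metric coefficients holomorphically. The proof of \eqref{eq:C0} applies to complex $(u,z)$ and real $t$, using $\operatorname{Re}(\bar z\cdot Az)\le-\lambda|z|^2$. So $\pi$ is a uniform limit of holomorphic maps, and Cauchy's estimates give \eqref{eq:Cj} on a smaller neighborhood.
\end{proof}

\begin{lem}[The vertical bundle]\label{lem:pi}
The set $S$ is a nonempty, connected, properly embedded submanifold. The map $\pi\colon\M\to S$ is a smooth submersion, analytic in the analytic case. The bundle $V=\ker D\pi$ contains $\nabla f$, is preserved by $D\Phi^t$, and restricts on $S$ to the normal bundle $NS$.
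\end{lem}

\begin{proof}
By \eqref{FB} the trajectory from any $x$ exists for all $t\ge0$. Since $\int_0^\infty\|\nabla f(\Phi^tx)\|^2dt\le h(x)$, it accumulates at a critical point, which lies in $S$. At some time $T$ it is therefore in the interior of a ball from Lemma~\ref{lem:local}. The identity $\pi=\pi\circ\Phi^T$ shows that $\pi$ is defined and smooth (or analytic) near $x$. So the closed set $S=\pi(\M)$ is connected, and it is a submanifold by Theorem~\ref{thm:RB}.

For $q\in S$, the map $D\pi(q)=\lim e^{-tH_q}$ is the orthogonal projection onto $T_qS$. Thus $V_q=N_qS$ and $\pi$ is a submersion near $S$. It is one everywhere because each $\Phi^T$ is a local diffeomorphism. Differentiating $\pi\circ\Phi^t=\pi$ in $t$ and in $x$ gives the remaining claims.
\end{proof}

Replacing $u$ by $u\circ\pi$ in the charts above, we obtain near each point of $S$ \emph{adapted coordinates}, in which $S=\{z=0\}$ and $\pi(u,z)=(u,0)$.

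\subsection{A Gramian, and the vector field it defines}

The obvious solution of $dh(E)=2h$ is $2h\nabla f/\|\nabla f\|^2$, but in general it is not differentiable on $S$. We use a different one. Define an operator $W_x$ on $V_x$, and a vector field $E$, by
\begin{equation}\label{eq:W}
 \langle W_xv,w\rangle=\int_0^\infty\bigl\langle D\Phi^t(x)v,\,D\Phi^t(x)w\bigr\rangle\,dt\quad(v,w\in V_x),
 \qquad E=2W\nabla f .
\end{equation}

\begin{lem}[Properties of $E$]\label{lem:E}
The integral converges, and $E$ is a smooth section of $V$, analytic in the analytic case. It satisfies $dh(E)=2h$ on $\M$. At each $q\in S$ it vanishes, and $DE(q)$ is the identity on $N_qS$.
\end{lem}

\begin{proof}
In a ball from Lemma~\ref{lem:local} we have $D\Phi^t(x)v=D(\Phi^t-\pi)(x)v$ for $v\in V_x$. Let $v,w$ run through a local frame of $V$. By \eqref{eq:Cj}, the integrand and each of its $x$-derivatives decay exponentially in $t$, uniformly in $x$. In the analytic case the integrand is holomorphic and decays uniformly on a fixed complex neighborhood. So $W$ is smooth (or analytic) near $S$. The identity
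\[
 \langle W_xv,w\rangle=\int_0^T\langle D\Phi^tv,D\Phi^tw\rangle\,dt+\bigl\langle W_{\Phi^Tx}D\Phi^Tv,\,D\Phi^Tw\bigr\rangle
\]
extends this to all of $\M$.

A flow preserves its own generator, so $D\Phi^t(x)\nabla f(x)=\nabla f(\Phi^tx)$. Therefore
\[
 dh(E)(x)=2\langle W_x\nabla f,\nabla f\rangle=2\int_0^\infty\|\nabla f(\Phi^tx)\|^2dt=2h(x).
\]
Finally, on $N_qS$ we have $W_q=\int_0^\infty e^{-2tH_q}dt=\frac12H_q^{-1}$. Since $\nabla f(q)=0$, we get $E(q)=0$ and $DE(q)=2W_qH_q$, which is the identity on $N_qS$.
\end{proof}

\subsection{Compactness within a fiber}

\begin{lem}\label{lem:fiber}
Write $F_q=\pi^{-1}(q)$ for $q\in S$.
\begin{enumerate}
\item[(i)] There is a smooth $\varepsilon\colon S\to(0,\infty)$ such that each $F_q\cap\{h\le\varepsilon(q)\}$ is compact.
\item[(ii)] If \eqref{NE} holds, then $F_q\cap\{h\le\rho\}$ is compact for all $q$ and $\rho$.
\end{enumerate}
\end{lem}

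\begin{proof}
(i) Fix a box $\{|u|\le r,\ |z|\le r\}$ in adapted coordinates, and let $e>0$ be smaller than the minimum of $h$ on $\{|u|\le r,\ |z|=r\}$. For $q=(u,0)$ with $|u|<r$, the disc $\Delta=\{u\}\times\{|z|\le r\}$ is a compact neighborhood of $q$ in $F_q$, and $h>e$ on its frontier in $F_q$. A forward trajectory starting in $F_q\cap\{h\le e\}$ stays in that set, so it avoids the frontier. It converges to $q$, so it lies in $\Delta$ from the start. Thus $F_q\cap\{h\le e\}$ is a closed subset of $\Delta$. A partition of unity on $S$ combines the local constants $e$ into $\varepsilon$.

(ii) Let $e=\varepsilon(q)<\rho$. The set $\Sigma=F_q\cap\{h=e\}$ is compact. The field $\nu=\nabla f/\|\nabla f\|^2$ on $\M\setminus S$ moves along orbits and increases $h$ at unit rate. Up to time $\rho-e$, its integral curve from $y\in\Sigma$ stays in $\overline{\Gamma_\rho}\cap\{h\ge e\}$, where $\Gamma$ is the orbit of $y$. By \eqref{NE} this is a compact subset of $\M\setminus S$. So the flow of $\nu$ is defined and continuous on the compact set $\Sigma\times[0,\rho-e]$. Its image is $F_q\cap\{e\le h\le\rho\}$, because the descending trajectory from any point of that set meets $\Sigma$.
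\end{proof}

Part (ii) explains why no uniformity across orbits has to be assumed. Within one fiber the nonconstant orbits form a compact family, and distinct fibers will never be compared.

\subsection{Straightening the fibers}

The next lemma is a version of the linearization theorem of \cite{BLM}; see also \cite[Theorem~3.2]{Mei}. We include a proof in order to keep track of $\pi$ and of analyticity.

\begin{lem}\label{lem:lin}
Let $Y$ be a smooth section of $V$ that equals $E$ near $S$ and satisfies $dh(Y)=2h$. Let $\Theta^t$ be its flow, and suppose that every backward trajectory of $Y$ is relatively compact. Then
\begin{equation}\label{eq:psi}
 \ell(x)=\lim_{t\to\infty}e^t\,Y(\Theta^{-t}x)\in N_{\pi(x)}S,
 \qquad\psi(x)=\bigl(\tfrac12H_{\pi(x)}\bigr)^{1/2}\ell(x)
\end{equation}
are well defined, the limit being taken in $T\M$. The map $\psi$ is a diffeomorphism onto an open, fiberwise star-shaped neighborhood of the zero section of $NS$, and $h=\|\psi\|^2$. If $Y$ is complete, $\psi$ is onto $NS$. In the analytic case, $\psi$ is analytic when $Y=E$.
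\end{lem}

\begin{proof}
Along the flow, $\pi$ is constant and $h(\Theta^{-t}x)=e^{-2t}h(x)$. So the only possible accumulation point of a backward trajectory is $\pi(x)$, and $\Theta^{-t}x\to\pi(x)$.

In adapted coordinates, Lemma~\ref{lem:E} gives $Y=(0,\,z+R(u,z))$ with $R(u,0)=0$ and $\partial_zR(u,0)=0$. Put $s=e^{-t}$ and write $\Theta^{-t}(u,z)=(u,sw(s))$. Then $w(1)=z$ and
\[
 \frac{dw}{ds}=\frac{R(u,sw)}{s^2}=\int_0^1(1-\tau)\,\partial_z^2R(u,\tau sw)[w,w]\,d\tau .
\]
The right side is smooth (or analytic) in $(s,u,w)$, including at $s=0$, and vanishes to second order at $w=0$. For small $z$ the solution therefore exists on $[0,1]$, and $w(0)=z+O(|z|^2)$ is a smooth (or analytic) function of $(u,z)$. Moreover,
\[
 e^tY(\Theta^{-t}(u,z))=\bigl(0,\ w(s)+s^{-1}R(u,sw(s))\bigr)\ \longrightarrow\ (0,w(0)).
\]
Hence $\ell$ is defined near $S$, and is a local diffeomorphism into $NS$ there. Letting $s\to0$ in $h(u,z)=s^{-2}h(u,sw(s))$ gives
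\begin{equation}\label{eq:quad}
 h(x)=\tfrac12\bigl\langle H_{\pi(x)}\ell(x),\ell(x)\bigr\rangle .
\end{equation}

The relation $\ell(x)=e^t\ell(\Theta^{-t}x)$, for $t\ge0$, extends these statements to all of $\M$. Suppose $\ell(x)=\ell(y)$. Then $\pi(x)=\pi(y)=q$ and $\ell(\Theta^{-t}x)=\ell(\Theta^{-t}y)$. For large $t$ both points lie in a neighborhood of $q$ on which $\ell$ is injective, so $x=y$. The image of $\ell$ is open, contains the zero section, and is invariant under multiplication by $e^{-t}$ for $t\ge0$. If $Y$ is complete, it is invariant for all real $t$, and so equals $NS$.

Finally, $(\frac12H)^{1/2}$ is a smooth (or analytic) linear automorphism of $NS$, since $H$ is positive definite there. Now \eqref{eq:quad} reads $h=\|\psi\|^2$.
\end{proof}

\section{The theorems}

\subsection{A canonical change of variables}

\begin{thm}[Canonical normal form]\label{thm:canon}
Suppose that $f$ satisfies \PLI{cpt} and \eqref{NE}. Then \eqref{eq:psi}, with $Y=E$, defines a diffeomorphism $\psi\colon\M\to NS$ such that
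\[
 \psi(x)\in N_{\pi(x)}S,\qquad f(x)=f^*+\|\psi(x)\|^2 .
\]
Moreover:
\begin{enumerate}
\item[(i)] $f$ has the normal form.
\item[(ii)] In the analytic case $\psi$ is an analytic diffeomorphism, and the diffeomorphisms $(\pi,\phi)$ of Definition~\ref{def:NF} can be chosen analytic.
\item[(iii)] If $\tau\colon\M\to\M'$ is an isometry and $f'\circ\tau=f$, the corresponding maps satisfy $\psi'\circ\tau=D\tau\circ\psi$.
\end{enumerate}
\end{thm}

\begin{proof}
For times $t\le T$, the trajectory of $E$ through $x$ lies in $F_{\pi(x)}\cap\{h\le e^{2T}h(x)\}$. This set is compact by Lemma~\ref{lem:fiber}(ii). So $E$ is complete and its backward trajectories are relatively compact. Lemma~\ref{lem:lin} gives the assertions about $\psi$, including analyticity.

Over a contractible open $U\subseteq S$ the bundle $NS$ has a smooth orthonormal frame. Taking for $\phi$ the components of $\psi$ in this frame proves (i).

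For (ii) we need an analytic frame. Every real analytic manifold embeds analytically in some $\R^N$, and continuous maps from such a manifold to $\R^N$ can be approximated by analytic maps to within any positive continuous error function \cite{Gra}, \cite[Chapter~2, \S5]{Hir}. Embedding $\M$ makes $NS|_U$ an analytic subbundle of $U\times\R^N$. Approximate the vectors of a smooth frame by analytic maps $U\to\R^N$ and project them to this subbundle. If the error is small enough, the result is an analytic frame. Gram--Schmidt for the metric of $\M$ makes it orthonormal.

For (iii), the isometry $\tau$ intertwines the gradient flows and the Hessians. It therefore intertwines all the objects in \eqref{eq:W} and \eqref{eq:psi}.
\end{proof}

\subsection{The exact hypothesis}

We first show that for analytic functions, information on individual orbits already forces the Morse--Bott property.

\begin{prop}\label{prop:analytic}
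In the analytic case, \PLI{orb} implies \PLI{cpt}.
\end{prop}

\begin{proof}
Applied to constant orbits, \PLI{orb} says that all critical points lie in $S$. So it suffices to prove \PL{} near a given $p\in S$. Work in a chart centered at $p$, and put $H=H_p$. Let $\mathcal C$ be the graph of the map $\gamma$ in Theorem~\ref{thm:CM}, and shrink $B$ so that Theorem~\ref{thm:Loj} applies on it.

\emph{Step 1: $\mathcal C\subseteq S$ near $0$.} Suppose instead that $x_j\in\mathcal C\setminus S$ and $x_j\to0$. Along the backward trajectory from $x_j$ we have $\|\nabla f\|\ge ch(x_j)^\theta>0$ as long as it stays in $B$. Since $h$ is bounded on $B$, the trajectory reaches $\partial B$. Let $y_j\in\mathcal C\cap\partial B$ be the first point where it does, so that $x_j=\Phi^{t_j}y_j$. From $|X(x)|\le C|x|$ we get $|y_j|\le e^{Ct_j}|x_j|$, and hence $t_j\to\infty$.

Pass to a subsequence with $y_j\to y\in\partial B$. By continuous dependence, $y(t)=\Phi^ty$ lies in $\mathcal C\cap B$ for all $t\ge0$. For $t\le t_j$ the length bound in Theorem~\ref{thm:Loj} gives $|\Phi^ty_j-x_j|\le Ch(\Phi^ty_j)^{1-\theta}$. In the limit,
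\[
 |y(t)|\le Ch(y(t))^{1-\theta}.
\]
By \PLI{orb}, applied to the orbit of $y$, the value $h(y(t))$ decays exponentially. So does $|y(t)|$. On the other hand, $\mathcal C$ is tangent to $\ker H$, so $X(x)=o(|x|)$ as $x\to0$ in $\mathcal C$. Since $y(t)\ne0$, this gives $\frac{d}{dt}\log|y(t)|\to0$, which contradicts exponential decay.

\emph{Step 2: the inequality.} Write a point near $0$ as $x=\xi+\zeta$, with $\xi\in\ker H$ and $\zeta\in\im H$. By Step~1, $q=\xi+\gamma(\xi)$ lies in $S$. As $x\to0$,
\[
 X(x)=X(x)-X(q)=-H(x-q)+o(|x-q|).
\]
Since $x-q\in\im H$, it follows that $|X(x)|\ge c'|x-q|$ near $0$. Both $h$ and $dh$ vanish at $q$, so $h(x)\le C|x-q|^2$. Thus \PL{} holds near $p$.
\end{proof}

\begin{thm}[Characterization of the normal form]\label{thm:main}
Let $f$ be smooth and bounded below on a connected Riemannian manifold $\M$. The following are equivalent:
\begin{enumerate}
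\item[(a)] $f$ has the normal form;
\item[(b)] $f$ satisfies \PLI{cpt} and \eqref{NE}.
\end{enumerate}
If $\M$ is complete, they are also equivalent to:
\begin{enumerate}
\item[(c)] $f$ satisfies \PLI{cpt} and \PLI{orb}.
\end{enumerate}
If $\M$ is complete and we are in the analytic case, they are also equivalent to:
\begin{enumerate}
\item[(d)] $f$ satisfies \PLI{orb}.
\end{enumerate}
\end{thm}

\begin{proof}
(b)$\Rightarrow$(a) is Theorem~\ref{thm:canon}.

(a)$\Rightarrow$(b). Near any point, $h=\|\phi\|^2$ with $\phi$ a submersion. Then $\nabla f=2D\phi^*\phi$ with $D\phi^*$ injective, so \PL{} holds near that point. An orbit $\Gamma$ lies in a single fiber $\pi^{-1}(q)$. Hence $\Gamma_\rho$ lies in the compact set $(\pi,\phi)^{-1}\bigl(\{q\}\times\{\|v\|^2\le\rho\}\bigr)$.

(b)$\Rightarrow$(c). Apply \PLI{cpt} to $\overline{\Gamma_\rho}$.

(c)$\Rightarrow$(b). A nonconstant orbit can be parametrized by the value $s$ of $h$, and then has speed $1/\|\nabla f\|$. So $\Gamma_\rho$ is an arc of length at most $\int_0^\rho ds/\sqrt{cs}<\infty$, where $c$ is its \PL{} constant. By the Hopf--Rinow theorem it is relatively compact.

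(c)$\Leftrightarrow$(d) follows from Proposition~\ref{prop:analytic}.
\end{proof}

Since \PLI{sgl} implies (c), this contains \cite[Theorem~4.3]{S26}. The consequences that \cite{BCR,S26} draw from the normal form alone carry over. For example, on a contractible $\M$, a function satisfying (b) is geodesically convex and globally \PL{} for some complete metric.

\subsection{An integral test}

\begin{thm}\label{thm:test}
Let $\M$ be complete. Suppose that $f$ has no critical point outside $S$, is Morse--Bott at each point of $S$, and satisfies \eqref{GD} for a pair $(\alpha,\omega)$ obeying \eqref{I}. Then $f$ has the normal form, and all conclusions of Theorem~\ref{thm:canon} hold.
\end{thm}

\begin{proof}
Theorem~\ref{thm:RB} gives \PLI{cpt}. Let $x(s)$ be a nonconstant orbit parametrized by $s=h$. Put $r(s)=\dist(o,x(s))$ and $\Omega(r)=\int_0^r\omega$. The function $\Omega\circ r$ is locally Lipschitz, and almost everywhere
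\[
 \Bigl|\frac{d}{ds}\Omega(r(s))\Bigr|\le\frac{\omega(r(s))}{\|\nabla f(x(s))\|}\le\frac1{\alpha(s)} .
\]
The first condition in \eqref{I} bounds $\Omega\circ r$ on $\Gamma_\rho$, and the second then bounds $r$. Completeness gives \eqref{NE}.
\end{proof}

The hypothesis of \cite{S26} corresponds to $\omega\equiv1$, with $\alpha$ continuous, positive, and at least a multiple of $\sqrt s$ near $0$.

\subsection{When only the descending trajectories are controlled}

Condition \eqref{NE} restricts both ends of an orbit. The upper end is needed only to make $\psi$ surjective, and the least-squares representation survives without it.

\begin{thm}\label{thm:half}
Suppose that $f$ satisfies \PLI{cpt} and \eqref{FB}. Then there is a smooth diffeomorphism $\psi$ of $\M$ onto an open, fiberwise star-shaped subset of $NS$, with $\psi(x)\in N_{\pi(x)}S$ and $h=\|\psi\|^2$. In particular, if $\M$ is contractible, then $f=f^*+\|\phi\|^2$ for a submersion $\phi\colon\M\to\R^k$.
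\end{thm}

\begin{proof}
Take $\varepsilon$ from Lemma~\ref{lem:fiber}(i). Let $\chi=\chi_0(h/(\varepsilon\circ\pi))$, where $\chi_0$ is smooth, equals $1$ near $0$, and vanishes on $[1,\infty)$. Put
\[
 Y=\chi E+(1-\chi)\frac{2h\nabla f}{\|\nabla f\|^2}.
\]
This is a smooth section of $V$ that equals $E$ near $S$, and $dh(Y)=2h$. Above the level $\varepsilon(q)$, a backward trajectory of $Y$ in $F_q$ follows a compact arc of a descending gradient trajectory. Afterwards it stays in the compact set $F_q\cap\{h\le\varepsilon(q)\}$. So Lemma~\ref{lem:lin} applies. For the last claim, express $\psi$ in a global orthonormal frame of $NS$.
\end{proof}

This accounts for the function $\tanh(x^2)$, which is shown by hand in \cite[Example~6.5]{S26} to be the square of a submersion with bounded image.

\section{What can fail in this generality}

\subsection{Uniform estimates}

The normal form carries no gradient bound that is uniform along $S$ or along a level set. To state this, we use the minimal slope
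\[
 \alpha_f(s)=\inf\{\|\nabla f(x)\|:h(x)=s\}
\]
as in \cite{S26}. The two functions in \eqref{eq:two} are squares of submersions that have zeros, so they satisfy \PLI{cpt}.

\begin{ex}[No uniformity near $S$]
Let $f_1=g^2$ with $g=y(y^2+e^x)$. Since $g_y\ge y^2+e^x\ge|g|^{2/3}$, we have $\|\nabla f_1\|\ge2f_1^{5/6}$. So Theorem~\ref{thm:test} applies with $\omega\equiv1$. For fixed $y\ne0$ and $x\to-\infty$, however, $f_1\to y^6$ and $\|\nabla f_1\|^2/f_1\to36y^4$. Thus even \PLI{loc} fails.
\end{ex}

\begin{ex}[No uniformity on any level]
For $f_2=y^2/(1+x^2)$ we have
\[
 |\partial_yf_2|=\frac{2\sqrt{f_2}}{\sqrt{1+x^2}},\qquad\partial_xf_2=-\frac{2xf_2}{1+x^2}.
\]
Theorem~\ref{thm:test} applies with $\alpha(s)=2\sqrt s$ and $\omega(r)=1/(1+r)$. Yet $\alpha_{f_2}(s)=0$ for every $s>0$. In particular no reparametrization of the values of $f_2$ is globally \PL, so the reduction to \cite{BCR} given in \cite[\S4.3]{S26} cannot reach this function.
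\end{ex}

\subsection{Orbits alone, without analyticity}

\begin{ex}[\PLI{orb} does not imply \PLI{cpt} for smooth functions]\label{ex:cross}
On $\R^2$ let
\[
 f(x,y)=x^2a(y),\qquad a(y)=e^{-1/y^2}\bigl(2+\sin(y^{-4})\bigr),\quad a(0)=0 .
\]
This function is smooth. In the variable $t=y^{-2}$ we have $da/dt=e^{-t}(2t\cos t^2-2-\sin t^2)$, so the zeros of $a'$ accumulate at $0$ from both sides. The horizontal lines through these zeros are invariant under the flow. The line $y=0$ consists of minimizers, and every other orbit stays in $\{|y|\ge\delta\}$ for some $\delta>0$. On that set
\[
 \|\nabla f\|^2\ge4a(y)f\ge4e^{-1/\delta^2}f .
\]
So \PLI{orb} holds. But $S=\{xy=0\}$ is not a manifold.
\end{ex}

\section{Sharpness: the integral test cannot be weakened}

We consider bounds \eqref{GD} that are weakenings of a global \PL{} inequality, in the sense that $\alpha(s)\le2b\sqrt s$ for some $b>0$ and $\omega\le1$. Requiring $\alpha$ to be upper semicontinuous loses nothing. Indeed, near a regular point $h$ takes all nearby values, so by continuity \eqref{GD} passes to the upper semicontinuous envelope of $\alpha$.

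\begin{thm}[Converse of the integral test]\label{thm:sharp}
Let $\alpha$ be upper semicontinuous with $0\le\alpha(s)\le2b\sqrt s$. Let $\omega$ be continuous and nonincreasing with $0<\omega\le1$. If \eqref{I} fails, there is a smooth $f$ on Euclidean $\R^2$ that attains its infimum, satisfies \PLI{cpt} and \eqref{GD} with $o=0$, and does not have the normal form.

If the first condition in \eqref{I} fails, $f$ can be chosen so that, in addition, $h(\R^2)=[0,\infty)$, $\alpha_f(s)>0$ for every $s>0$, and every sufficiently high level set has three components.
\end{thm}

\begin{proof}
In both cases $f$ will be the square of a submersion that has zeros. Then $f^*=0$ is attained and \PLI{cpt} holds.

Suppose first that $\int_0^\infty\omega<\infty$. Choose a smooth integrable $\tilde\omega$ on $\R$ with $\tilde\omega(x)\ge\omega(|x|)$, and put $f(x,y)=\bigl(b\int_0^x\tilde\omega\bigr)^2$. Then $\|\nabla f\|=2b\sqrt f\,\tilde\omega(x)$, which gives \eqref{GD}. This function is bounded and nonconstant, so it does not have the normal form.

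Now suppose that $\int_0^\rho ds/\alpha(s)=\infty$ for some $\rho$. We shall obtain \eqref{GD} with $\omega\equiv1$. The idea is to build an infinitely long ridge whose crest approaches a finite height. The ridge is so narrow that the gradient can be small only at heights close to that of the crest.

\emph{The height.} Put $\beta(t)=\alpha(t^2)/(2t)\le b$ for $t>0$. Then $\int_0^{\sqrt\rho}dt/\beta(t)=\infty$. By compactness there are $c\ge0$ and $\sigma\in\{1,-1\}$, with $\sigma=1$ if $c=0$, such that
\[
 \int_0^\eta\frac{dt}{\beta(c+\sigma t)}=\infty\qquad\text{for all small }\eta>0 .
\]
Fix $\delta>0$ such that $c+\sigma t>0$ on $(0,\delta)$. On this interval, $1/\beta(c+\sigma t)-1/(2b)$ is positive and lower semicontinuous. Its integral over any open subinterval is therefore the supremum of the integrals of its smooth, nonnegative, compactly supported minorants. So we can choose successively such minorants $v_1,v_2,\dots$, each with integral at least $1$, whose supports are disjoint and tend to $0$. The function $v=1/(2b)+\sum_jv_j$ is smooth on $(0,\infty)$, and
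\begin{equation}\label{eq:v}
 \int_0^1v=\int_1^\infty v=\infty,\qquad
 \frac1{v(t)}\ge\beta(|c+\sigma t|)\quad\text{whenever }t>0,\ c+\sigma t\ne0 .
\end{equation}

\emph{The ridge.} Let $G\colon\R\to(0,\infty)$ be the inverse of the diffeomorphism $t\mapsto\frac14\int_1^tv$, so that $G'=4/v(G)$. Choose a smooth $\epsilon\colon\R\to(0,\infty)$ such that
\[
 2\epsilon<G,\qquad|\epsilon'|\le\tfrac12G',\qquad
 v(t)\ge\tfrac12v(G(x))\ \text{ whenever }|t-G(x)|\le2\epsilon(x).
\]
These conditions only require $\epsilon$ and $|\epsilon'|$ to be small enough on each compact interval. They are met by a sum of integer translates of a bump function, with small positive coefficients. Define
\[
 u(x,y)=G(x)-\sqrt{4b^2y^2+\epsilon(x)^2},\qquad g=c+\sigma u,\qquad f=g^2 .
\]
Everywhere $u_x\ge G'-|\epsilon'|\ge\frac12G'>0$. So $g$ is a submersion, and it is clearly onto $\R$.

\emph{The gradient.} Where $2b|y|\ge\epsilon(x)$, we have $|u_y|\ge\sqrt2\,b$. Elsewhere $0<G-2\epsilon<u<G$, and hence
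\[
 u_x\ge\frac2{v(G)}\ge\frac1{v(u)} .
\]
By \eqref{eq:v} and $\beta\le b$, in both regions $\|\nabla g\|\ge\beta(|g|)$ when $g\ne0$. Therefore $\|\nabla f\|\ge2|g|\beta(|g|)=\alpha(f)$. The same two estimates bound $\|\nabla u\|$ away from zero on each level of $u$. So $\alpha_f(s)>0$ for all $s>0$.

\emph{The level sets.} The function $G-\epsilon$ has positive derivative and lies between $G/2$ and $G$. It is therefore an increasing bijection of $\R$ onto $(0,\infty)$. The set $\{u=t\}$ is described by
\[
 G(x)-\epsilon(x)\ge t,\qquad2b|y|=\sqrt{(G(x)-t)^2-\epsilon(x)^2}.
\]
For $t\le0$ it consists of two disjoint graphs over $\R$. For $t>0$ it consists of two graphs over a half-line that meet at its end point, so it is connected. If $s>c^2$, then $\{f=s\}$ is the union of one positive and one negative level of $u$, and has three components.

If $f$ had the normal form, Theorems~\ref{thm:main} and~\ref{thm:canon} would make each positive level a sphere bundle over the connected manifold $S$. Such a bundle has at most two components.
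\end{proof}

\begin{cor}[Question 2: the critical exponent is $1$]\label{cor:exp}
Let $\M$ be complete and let $f$ be Morse--Bott at each point of $S$. Suppose that for every $\rho>0$ there is $c_\rho>0$ with $\|\nabla f\|\ge c_\rho h^\theta$ on $\{h\le\rho\}$. If $0<\theta<1$, then $f$ has the normal form. For $\theta=1$ this fails, even on Euclidean $\R^2$ with $S\ne\emptyset$.
\end{cor}

\begin{proof}
Take $\omega\equiv1$. Apply Theorem~\ref{thm:test} with $\alpha(s)=c_{\lceil s\rceil}s^\theta$, and Theorem~\ref{thm:sharp} with $\alpha(s)=\min\{s,\sqrt s\}$.
\end{proof}

Theorem~\ref{thm:sharp} already shows that positivity of $\alpha_f$ on every level is insufficient. There is also a polynomial counterexample that satisfies \PLI{loc}. The polynomial appears in \cite[footnote~4]{BCR}, and is quoted in \cite[Remark~3.3]{S26}, to show that absence of spurious critical points is not enough. It turns out to satisfy the stronger hypothesis of Question~1 as well.

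\begin{ex}[Question 1]\label{ex:Q1}
Let
\[
 f=u^2+(x^2-1)^2,\qquad u=x^2y-x-1 .
\]
Then $f(\R^2)=[0,\infty)$, and $S=\{(-1,0),(1,2)\}$ is disconnected. We have $f_y=2ux^2$. On the line $x=0$ we have $f_x=2$, and off that line
\begin{equation}\label{eq:fx}
 f_x=\frac{4u(u+1)}{x}+2u+4x(x^2-1).
\end{equation}
So the two minimizers are the only critical points. They are nondegenerate, because the map $(u,x^2-1)$ has Jacobian determinant $-2x^3$. On $\{f\le\frac14\}$ we have $\frac12\le x^2\le\frac32$ and $|u|\le\frac12$, so this set is compact. Hence \PLI{loc} holds.

We claim that $\alpha_f(s)>0$ for every $s>0$. If not, there is a sequence in $\{f=s\}$ along which $\nabla f\to0$. It has no accumulation point, while $x$ and $u$ are bounded on it. So $|y|\to\infty$ and $x\to0$, and eventually $x\ne0$. By \eqref{eq:fx}, $u(u+1)\to0$. After passing to a subsequence, $u\to0$ or $u\to-1$. The level equation reads
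\[
 u^2=s-1+2x^2-x^4 .
\]
If $u\to0$, then $s=1$ and $|u/x|\to\sqrt2$, so $|f_x|\to4\sqrt2$. If $u\to-1$, then $s=2$ and $u+1=(u^2-1)/(u-1)=O(x^2)$, so $f_x\to-2$. Both cases contradict $\nabla f\to0$.
\end{ex}

\section{What the theorems give for LQR and its overparametrization}

In this section the variable is a matrix $K$ in an open set $D\subseteq\R^{m\times n}$, with the Frobenius metric. The loss is $\cL\colon D\to\R$, with minimum value $\underline{\cL}$. We assume:
\begin{quote}
(H) $\cL$ is analytic, has compact sublevel sets, and has exactly one critical point $K_{\rm opt}$, at which its Hessian is positive definite.
\end{quote}
The last three properties are verified in \cite[\S\S7.2--7.3]{S26}, under the assumptions made there, for continuous-time LQR and for logistic regression with nonseparable data. Analyticity is evident for the logistic loss. The LQR loss is rational in $K$, since it comes from solving a linear Lyapunov equation.

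\subsection{Analytic coordinates}

\begin{cor}
Under \textup{(H)} there is a real analytic diffeomorphism $\phi\colon D\to\R^{mn}$ with $\cL=\underline{\cL}+\|\phi\|^2$.
\end{cor}

\begin{proof}
Each component of $D$ contains a critical point, so $D$ is connected. Theorem~\ref{thm:RB} gives \PLI{cpt}, and compactness of the sublevel sets gives \eqref{NE}. Apply Theorem~\ref{thm:canon}.
\end{proof}

A smooth $\phi$ was obtained in \cite{S26}, after a conformal change of metric to make $D$ complete.

\subsection{A minimizer set of positive dimension}

Following \cite{OSS}, factor the gain as $K=K_2K_1$, with $K_1\in\R^{d\times n}$ and $K_2\in\R^{m\times d}$. The new loss is $f(K_1,K_2)=\cL(K_2K_1)$, defined on $\mathcal D=\{K_2K_1\in D\}$. Assume $d\ge m+n$, and put
\[
 \mathcal U=\bigl\{(K_1,K_2)\in\mathcal D:\operatorname{rank}[\,K_1\ \ K_2^\top\,]=m+n\bigr\},
 \qquad S=\{(K_1,K_2)\in\mathcal U:K_2K_1=K_{\rm opt}\}.
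\]
The complement of $\mathcal U$ in $\mathcal D$ lies in a proper algebraic set. So $\mathcal U$ is open, dense and of full measure in $\mathcal D$.

\begin{thm}[Question 4]\label{thm:over}
Under \textup{(H)}, the set $\mathcal U$ is invariant under the gradient flow of $f$, and $S$ is an analytic manifold of dimension $d(m+n)-mn$. There is an analytic diffeomorphism
\[
 (\pi,\phi)\colon\mathcal U\to S\times\R^{mn},\qquad\cL(K_2K_1)=\underline{\cL}+\|\phi(K_1,K_2)\|^2,
\]
where $\pi$ is the end-point map. The map $\phi$ is invariant under $(K_1,K_2)\mapsto(QK_1,K_2Q^\top)$ for all orthogonal $Q$.
\end{thm}

\begin{proof}
With $G=\nabla\cL(K_2K_1)$, the flow is $\dot K_1=-K_2^\top G$, $\dot K_2=-GK_1^\top$. Differentiation shows that the imbalance $C=K_1K_1^\top-K_2^\top K_2$ is constant on orbits; this conservation law is well known, see \cite{OSS,S25}. With $J=[\,K_1\ \ K_2^\top\,]$ we have $C=J\operatorname{diag}(I_n,-I_m)J^\top$. So $J$ has rank $m+n$ if and only if $C$ does, and $\mathcal U$ is invariant in both time directions.

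Fix $C_0$ of rank $m+n$ and $\rho\in\R$. The set $\{C=C_0,\ f\le\rho\}$ lies in $\mathcal U$. It is closed in the ambient space, since $\{\cL\le\rho\}$ is compact. It is bounded, since
\[
 \|K_1K_1^\top\|^2+\|K_2^\top K_2\|^2=\|C\|^2+2\|K_2K_1\|^2 .
\]
This proves \eqref{NE} on each component of $\mathcal U$.

On $\mathcal U$ the matrix $K_1$ is injective. So the product map $(K_1,K_2)\mapsto K_2K_1$ is a submersion, which gives the claim about $S$, and
\[
 \|\nabla f\|\ge\|GK_1^\top\|\ge\sigma_{\min}(K_1)\,\|\nabla\cL(K_2K_1)\|.
\]
In particular every critical point in $\mathcal U$ lies in $S$. By \eqref{NE} each component of $\mathcal U$ contains a critical point, so the infimum of $f$ on it is $\underline{\cL}$. The last inequality now transfers \PLI{cpt} from $\cL$ to $f$. Thus Theorem~\ref{thm:canon} applies on each component.

The gradients of the $mn$ entries of $K_2K_1$ form an analytic frame of $NS$. The orthogonal group acts by isometries that preserve these entries. So the frame is equivariant, and it remains so after Gram--Schmidt. Let $\phi$ consist of the components of $\psi$ in the resulting frame. Its invariance follows from Theorem~\ref{thm:canon}(iii).
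\end{proof}

Convergence to a minimizer from almost every initial point was proved for LQR in \cite{OSS}; the new statement is the product structure. It lies outside the scope of \cite{S26}, since $\mathcal U$ is incomplete and $f$ is not coercive on it. Moreover, if $0\in D$ and $K_{\rm opt}\ne0$, the origin is a nonminimizing critical point in the closure of $\mathcal U$, so \PLI{sgl} fails on $\mathcal U$.

\section{Discussion}

The normal form has two ingredients, and both are necessary. The first is local: every critical point is a Morse--Bott global minimizer. The second is that no orbit leaves every compact set while $f$ stays bounded along it. A uniform gradient inequality is one way to secure both at once. Theorems~\ref{thm:test} and~\ref{thm:sharp} say exactly how much of such an inequality is needed for the second ingredient when the first is known.

We have not addressed Question~3 of \cite{S26}, on quantitative control of $\psi$ away from $S$. Formulas \eqref{eq:W} and \eqref{eq:psi} offer a specific map to estimate, but estimating it would require information on higher derivatives of $f$. Nor have we characterized the functions that become squared norms under a diffeomorphism unrelated to $\pi$. Theorem~\ref{thm:main} concerns the conclusion as stated in \cite{BCR,S26}, in which the first component of the diffeomorphism is the end-point map.

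\begin{thebibliography}{99}

\bibitem{AJP} V.~Andrieu, B.~Jayawardhana and L.~Praly. Transverse exponential stability and applications. \emph{IEEE Trans. Automat. Control} 61 (2016).

\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley and L.~Mazet. Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362 (2010).

\bibitem{BCR} N.~Boumal, C.~Criscitiello and Q.~Rebjock. Smooth, globally Polyak--\L{}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

\bibitem{BLM} H.~Bursztyn, H.~Lima and E.~Meinrenken. Splitting theorems for Poisson and related structures. \emph{J. Reine Angew. Math.} 754 (2019).

\bibitem{Carr} J.~Carr. \emph{Applications of Centre Manifold Theory}. Springer, 1981.

\bibitem{DG} D.~D'Acunto and V.~Grandjean. On gradient at infinity of semialgebraic functions. \emph{Ann. Polon. Math.} 87 (2005).

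\bibitem{OSS} A.~C.~B. de Oliveira, M.~Siami and E.~D. Sontag. Convergence analysis of gradient flow for overparameterized LQR formulations. \emph{Automatica} (2025).

\bibitem{EKR} J.~Eldering, M.~Kvalheim and S.~Revzen. Global linearization and fiber bundle structure of invariant manifolds. \emph{Nonlinearity} 31 (2018).

\bibitem{Fal} K.~J. Falconer. Differentiation of the limit mapping in a dynamical system. \emph{J. London Math. Soc.} 27 (1983).

\bibitem{Fee} P.~M.~N. Feehan. On the Morse--Bott property of analytic functions on Banach spaces with \L{}ojasiewicz exponent one half. \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{Giesl} P.~Giesl. Converse theorems on contraction metrics for an equilibrium. \emph{J. Math. Anal. Appl.} 424 (2015).

\bibitem{Gra} H.~Grauert. On Levi's problem and the imbedding of real-analytic manifolds. \emph{Ann. of Math.} 68 (1958).

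\bibitem{Hir} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{Loj} S.~\L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 1963.

\bibitem{Mei} E.~Meinrenken. Euler-like vector fields, normal forms, and isotropic embeddings. \emph{Indag. Math.} 32 (2021). arXiv:2001.10518.

\bibitem{Rab} P.~J. Rabier. Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds. \emph{Ann. of Math.} 146 (1997).

\bibitem{RB} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. \emph{Math. Program.} (2024). arXiv:2303.00096.

\bibitem{S25} E.~D. Sontag. Some remarks on gradient dominance and LQR policy optimization. arXiv:2507.10452, 2025.

\bibitem{S26} E.~D. Sontag. Smooth globally P\L{} functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.

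\end{thebibliography}

\end{document}
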